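# Goodness-of-Fit Tests for Conditional Distributions with Almost as Many Covariates as Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness-of-fit test for the response distribution of a regression model is constructed that only needs the residual degrees of freedom $r=n-p$ to diverge. It compares two unbiased estimates of a marginal distribution of $Y$. The covariates may have any distribution, no sparsity is assumed, and the level holds in finite samples. For linear predictors of bounded size, the test is consistent against every wrong error distribution in a linear model and every wrong regular exponential family in a continuous generalized linear model with canonical link. In the normal model, it is calibrated exactly by a conditional bootstrap and detects alternatives at the optimal rate $r^{-1/2}$. The use of the marginal distribution is essential: for normal covariates and $r\le n^{1-c}$, there is a fixed non-normal error distribution against which every test based on residuals is asymptotically powerless.

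*Keywords:* Model checking, Distributional regression, High-dimensional regression, Conditional bootstrap, Detection boundary

## 1. Introduction

A distributional regression model specifies a family of distributions for the response $Y\in\mathbb R$ and the way in which the covariates $X\in\mathbb R^p$ select one of its members. Prediction intervals and quantile estimates depend on the family being right. Checking it is difficult when $p$ is large, because the fitted model then absorbs most of the variation in the data. This paper determines how many covariates such a check can tolerate.

Let $\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample and let $f(\cdot|x)$ be the conditional density of $Y$ given $X=x$. The test problem is
$$
H_0:\ f(y|x)=f(y|\beta^Tx,\gamma)\ \text{ for some }\beta\in\mathbb R^p,\ \gamma\in\Gamma\qquad\text{vs.}\qquad H_1:\ H_0\text{ is false},
$$
where $\gamma$ is a dispersion or shape parameter.

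For fixed $p$, Andrews (1997) compares two estimates of the joint distribution of $X$ and $Y$. Kremling and Dikta (2024) observe that his statistic degenerates for long covariate vectors. They propose to compare only the marginal distributions of $Y$, through the process
$$
\frac1{\sqrt n}\sum_{i=1}^n\Big(I_{\{Y_i\le t\}}-F(t|\hat\vartheta_n,X_i)\Big),
\tag{1}
$$
where $\hat\vartheta_n$ estimates $(\beta,\gamma)$. Their simulations show that it is sensitive to a wrong distribution family. Their theory keeps $p$ fixed, and its consistency result assumes that the alternative is visible in the marginal distribution.

For growing $p$, the classical approach uses residuals. Their empirical process is studied in Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001). It is in general biased unless $p^2/n\to0$. The weighted residual processes of Tan et al. (2022) and Hu et al. (2026) rely on consistent estimates of the coefficients. So do bias corrections such as those of Lin et al. (2024) and Bonhomme et al. (2024).

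When $p$ is comparable to $n$ or larger, further structure is usually imposed. The high-dimensional tests of Shah and Bühlmann (2018) and Janková et al. (2020) use sparsity. El Karoui and Purdom (2018) deconvolve the residuals, for $p/n$ bounded away from one and designs that behave like Gaussian ones. Resampling given a sufficient statistic (Bartlett, 1937; Barber and Janson, 2022) controls the level in every dimension, but leaves open which statistic, if any, has power.

We show that the marginal approach, suitably reformulated, works until the model is almost saturated. Let $r$ be the residual degrees of freedom. The resulting tests have the following properties:

- They keep their level for all $n$ and $p$ and for every covariate distribution.
- They are consistent against wrong distribution families as soon as $r\to\infty$, for instance when $p=n-\log n$.
- For normality, they attain the rate $r^{-1/2}$, which cannot be improved.
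- They are consistent in a wide range of dimensions in which no residual-based test has any power.

The same method estimates the error distribution of a linear model consistently whenever $r\to\infty$. We know of no earlier result of either kind for general covariate distributions with $p/n\to1$.

Section 2 derives the test statistic and Section 3 bounds its null distribution. Section 4 gives the bootstrap for the normal model. Consistency is established in Section 5, and Section 6 contains the lower bounds. All proofs are in the appendix.

## 2. Definition of the test statistic

Let $\mathbf X$ be the $n\times p$ design matrix and $H$ the orthogonal projection onto its column space. Put
$$
M=I-H,\qquad r=\operatorname{tr}M=n-\operatorname{rank}\mathbf X,\qquad \eta_i=\beta^TX_i,\qquad \hat\varepsilon=M\mathbf Y,
$$
where $\mathbf Y=(Y_1,\dots,Y_n)^T$. Then $M\eta=0$ and $\sum_{i,j}M_{ij}^2=r$. Functions act on vectors coordinatewise, $|\cdot|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution.

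All probabilities and expectations are conditional on the value of $r$, which is assumed positive. If $\mathbf X$ has rank $p<n$ almost surely, this conditioning has no effect. In limit statements, $p$, $\beta$ and the distribution of $X$ may change with $n$.

Consider first the normal linear model with variance $\sigma^2$. The plug-in term in (1) is unreliable because $\beta$ cannot be estimated consistently. Stein's lemma, however, gives
$$
\mathbb E[\hat\varepsilon_j\min(Y_j,t)\,|\,\mathbf X]=\sigma^2M_{jj}F(t|X_j).
$$
Hence the nonparametric and the model-based estimate
$$
\frac1r\sum_{j=1}^nM_{jj}I_{\{Y_j\le t\}}\qquad\text{and}\qquad\frac1{r\sigma^2}\sum_{j=1}^n\hat\varepsilon_j\min(Y_j,t)
$$
are both unbiased for the weighted marginal distribution function $r^{-1}\sum_jM_{jj}F(t|X_j)$. The following assumption extends this construction to other families and to bounded transformations of $Y$.

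**Assumption M1.** There is a constant $v$ and, for each $\gamma\in\Gamma$, there are a real function $u$ and complex functions $g_t,h_t$, $t\in\mathbb R$, with the following properties under $f(\cdot|\eta,\gamma)$, for all admissible $\eta$:

(i) $\mathbb E[u(Y)]=\eta$ and $\mathbb E[(u(Y)-\eta)g_t(Y)]=\mathbb E[h_t(Y)]$.

(ii) $|g_t|\le1$, $\operatorname{Var}(u(Y))\le v^2$ and $\int\operatorname{Var}(h_t(Y))\,\Phi(dt)\le v^2$.

With the functions belonging to $\gamma$, define the marginal process and the test statistic by
$$
W_{n,\gamma}(t)=\frac1{\sqrt r}\Big(g_t(\mathbf Y)^TM\,u(\mathbf Y)-\sum_{j=1}^nM_{jj}h_t(Y_j)\Big),\qquad T_n=\inf_{\gamma\in\Gamma}\|W_{n,\gamma}\|,
$$
where $\|\cdot\|$ is the norm of $L^2(\Phi)$.

**Example 1 (linear models).** Let $Y=\eta+\varepsilon$, where $\varepsilon$ has a centered distribution $G_\gamma$ with variance at most $v^2$ and characteristic function $\varphi_\gamma$. Take
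$$
u(y)=y,\qquad g_t(y)=\varphi_\gamma(t)e^{ity},\qquad h_t(y)=-i\varphi_\gamma'(t)e^{ity}.
$$
After taking logarithms, this covers log-normal, log-logistic and Weibull regression, and Gamma regression with log link.

**Example 2 (canonical link).** Let $f(y|\eta,\gamma)\propto e^{\eta y}f_\gamma(y)$ on an open interval. Call such a family *regular* if $f_\gamma$ is positive and continuously differentiable, the densities vanish at both ends of the interval, and $f_\gamma'/f_\gamma$ has bounded variance over the admissible parameters. Integration by parts gives Assumption M1 with
$$
u=-f_\gamma'/f_\gamma,\qquad g_t(y)=e^{ity},\qquad h_t(y)=ite^{ity}.
$$
On compact parameter sets, this covers the normal and inverse Gaussian families, and the Gamma family with shape above 2.

**Example 3 (identity link).** For bounded means, take $u(y)=y$ and $g_t(y)=e^{ity}$. In the Poisson family, $h_t(y)=y(g_t(y)-g_t(y-1))$. In the Gamma family with shape $\gamma$ bounded away from zero, $h_t(y)=y(g_t(y)-\mathbb E[g_t(Ry)])$ with $R\sim\mathrm{Beta}(\gamma,1)$. Count models with log link are not covered.

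Identities like M1(i) are classical (Hudson, 1978; Stein, 1981). Pairing a residual with the raw response is the idea behind the variance estimator $Y_j\hat\varepsilon_j/M_{jj}$ of Kline et al. (2020). Example 1 is related to the identity of Kotlarski (1967) for repeated measurements and, without covariates, to the normality test of Ebner (2021). Example 2 uses the identity underlying score matching (Hyvärinen, 2005).

## 3. Null distribution

The variance of the process depends on how well a nonlinear function of the observations is fitted by the covariates. For a bounded function, the residual sum of squares could a priori be of order $n$. This would swamp the signal when $r$ is small. The next inequality rules this out for every i.i.d. design.

**Lemma 1.** Let $w_j=w(X_j,Y_j)$ for a square-integrable complex function $w$. Then
$$
\mathbb E\big[|M(w_1,\dots,w_n)^T|^2\big]\le\mathbb E\Big[\sum_{j=1}^nM_{jj}|w_j|^2\Big].
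$$
In particular, the left-hand side is at most $r$ if $|w|\le1$.

The function $w$ need not be centered, and nothing is assumed about the distribution of $X$.

**Theorem 2.** Under $H_0$ and Assumption M1, the process at the true value $\gamma$ satisfies
$$
\mathbb E[W_{n,\gamma}(t)\,|\,\mathbf X]=0\qquad\text{and}\qquad\mathbb E\big[\|W_{n,\gamma}\|^2\big]\le16v^2.
$$
Hence the test that rejects when
$$
T_n>4v/\sqrt\alpha
\tag{2}
$$
has level $\alpha$ for all $n$, $p$ and covariate distributions.

The critical value in (2) has the right order but is numerically very conservative. For the normal model, it can be replaced by an exact one.

## 4. Conditional bootstrap method

Let $H_0$ be the normal linear model with unrestricted $\beta$ and $\sigma$. Put $\hat\sigma^2=|\hat\varepsilon|^2/r$. Applying Example 1 with $G_\gamma=\Phi$ to $\mathbf Y/\hat\sigma$ gives the statistic
$$
S_n^2=\frac1r\int\Big|\sum_{j=1}^ne^{itY_j/\hat\sigma}\Big(\frac{\hat\varepsilon_j}{\hat\sigma}-itM_{jj}\Big)\Big|^2e^{-t^2}\,\Phi(dt).
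$$
It is calibrated by rotating the residuals, as in Langsrud (2005):

1. Keep the covariates, the fitted values $H\mathbf Y$ and $\hat\sigma$.
2. Draw $Z\sim N(0,I_n)$ and set $\mathbf Y^*=H\mathbf Y+\hat\sigma\sqrt r\,MZ/|MZ|$.
3. Compute the statistic $S_n^*$ from $\mathbf Y^*$.

After $m$ independent repetitions, reject if
$$
\tilde p=\frac{1+\#\{k:S_{n,k}^*\ge S_n\}}{m+1}\le\alpha .
$$
The level follows from the usual sufficiency argument.

**Theorem 3.** In the normal linear model, $\mathbb P(\tilde p\le\alpha\,|\,\mathbf X,H\mathbf Y,\hat\sigma)\le\alpha$ for all $\beta$, $\sigma$ and $m$.

## 5. Consistency of the test

We consider alternatives in which the linear predictor is correct and the distribution family is wrong. Measure the size of the linear predictor by
$$
\tau_n^2=\min_{c\in\mathbb R}\frac1r\sum_{j=1}^nM_{jj}(\eta_j-c)^2.
$$

**Assumption H1.** The sequence $\tau_n$ is bounded in probability.

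This holds if $\beta^TX$ is uniformly bounded. It also holds if $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular and $\beta^T\Sigma\beta$ bounded. In that case, given $\eta\ne0$, the range of $M$ is uniformly distributed in $\eta^\perp$, so $\mathbb E[M_{jj}|\eta]\le r/(n-1)$.

In the next three results, the data follow
$$
Y=\beta^TX+\varepsilon,\qquad \varepsilon\sim G\ \text{ independent of }X,\qquad \mathbb E[\varepsilon]=0,\qquad 0<\mathbb E[\varepsilon^2]=\sigma^2<\infty.
\tag{3}
$$
Write $\varphi$ for the characteristic function of $G$ and put
$$
d_\tau(G,G_\gamma)^2=\int_{-1/\tau}^{1/\tau}|\varphi_\gamma'\varphi-\varphi_\gamma\varphi'|^2\,d\Phi .
$$

**Theorem 4.** For the null family of Example 1, let $\Delta_\tau=\inf_\gamma d_\tau(G,G_\gamma)$. Under (3), for every $\tau>0$,
$$
\mathbb P\big(T_n\le4v/\sqrt\alpha\big)\le\mathbb P(\tau_n>\tau)+\frac{100(v+\sigma)^2}{\alpha\,r\,\Delta_\tau^2}.
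$$
Suppose that $\{G_\gamma\}$ is weakly compact and that each member has a finite moment generating function near zero. Then $\Delta_\tau>0$ for every $G\notin\{G_\gamma\}$. Under Assumption H1, the test (2) is therefore consistent against every such $G$ as $r\to\infty$.

Minimizing over a nonparametric family gives an estimator.

**Corollary 5.** Fix $K>0$ and let $\{G_\gamma\}$ consist of all centered distributions with $\mathbb E[e^{|\varepsilon|/K}]\le2$. Let $\hat G_n$ be a member minimizing $\|W_{n,\gamma}\|$. If $G$ belongs to this family, Assumption H1 holds and $r\to\infty$, then $\hat G_n\to G$ weakly in probability.

The bootstrap test has the same guarantee as the test (2), with no restriction on the unknown variance.

**Theorem 6.** Assume (3) with $\kappa=\mathbb E[\varepsilon^4]/\sigma^4<\infty$, and let $m+1\ge1/\alpha$. For $\tau\ge1$, put
$$
D_\tau^2=\int_{-1/\tau}^{1/\tau}|\varphi_1'(t)+t\varphi_1(t)|^2\,dt,
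$$
where $\varphi_1$ is the characteristic function of $\varepsilon/\sigma$. Then, with an absolute constant $C$,
$$
\mathbb P(\tilde p>\alpha)\le\mathbb P(\tau_n>\tau\sigma)+\frac{C\kappa}{\alpha\,r\,D_\tau^2}.
$$
Moreover, $D_\tau>0$ unless $G$ is normal.

This covers the logistic and $t_5$ errors simulated by Kremling and Dikta (2024). For local alternatives, let $G_1$ be a fixed non-normal distribution with mean zero, variance one and finite fourth moment, and put
$$
G=(1-\delta_n)\Phi+\delta_nG_1 .
\tag{4}
$$
Then $D_\tau$ is proportional to $\delta_n$. Under Assumption H1, the power tends to one whenever $\delta_n\sqrt r\to\infty$.

For generalized linear models, the null family of Example 2 usually has the form $f_\gamma=f_0\exp(\gamma^Ts)$. Here $s(y)$ is $-y^2$, $\log y$ and $-1/y$ for the normal, Gamma and inverse Gaussian families, respectively.

**Theorem 7.** Let the null family be regular and of this form, with $f_0,s$ continuously differentiable and $\Gamma\subset\mathbb R^q$ compact. Let the true conditional density be proportional to $e^{\eta y}f_*(y)$ on the same interval, with $\eta=\beta^TX\in[a,b]$. Assume that this family is regular and that $f_0'/f_0$ and $s'$ are square-integrable under it for $\eta=a,b$.

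If $\log(f_*/f_\gamma)$ is not affine for any $\gamma\in\Gamma$, then the power of the test (2) tends to one as $r\to\infty$.

The last condition says only that the true exponential family differs from each null family. Visibility of the alternative in the marginal process is thus proved and need not be assumed.

## 6. Optimality and comparison with residual-based tests

We now show that the dependence on $r$ cannot be improved.

**Theorem 8.** Assume (3), where $G$ has variance one and a density with finite Fisher information $J$.

(i) Fix any design matrix. Suppose that a test rejects with probability $\alpha$ under standard normal errors, for every $\beta$. Then, for every $\beta$, its power against $G$ is at most
$$
\min\Big\{\alpha+\tfrac12\sqrt{r(J-1)},\ \frac{\log2+r(J-1)/2}{\log(1/\alpha)}\Big\}.
$$

(ii) Let $X$ take its values in the standard basis of $\mathbb R^p$. For every level $\alpha$ test of the normal linear model, the power against $G$, averaged over $\beta\sim N(0,I_p)$, is at most $\alpha+\sqrt{3r(J-1)/2}$.

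If $G_1$ in (4) has a $\Phi$-density whose derivative lies in $L^2(\Phi)$, then $J-1=O(\delta_n^2)$ as $\delta_n\to0$. Both parts then exclude nontrivial power for $\delta_n\sqrt r\to0$. The prior in (ii) gives $\mathbb E[\tau_n^2]\le1$, so the detection boundary is $r^{-1/2}$. By (i), tests of exact size cannot be consistent at every level when $r$ stays bounded.

Call a test *residual-based* if it depends on the data only through $(\mathbf X,\hat\varepsilon)$. This includes every test that is unchanged when $\mathbf Xb$ is added to $\mathbf Y$. Examples are the Kolmogorov–Smirnov and Shapiro–Wilk tests applied to least squares or robust residuals, and the moment tests of Anscombe (1961). Let $\mathrm{He}_j$ denote the Hermite polynomials.

**Theorem 9.** For each integer $k\ge3$ there is a $c_k>0$ with the following property. Let $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and let $G$ in (3) have $\Phi$-density
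$$
\ell=1+\sum_{j\ge k}a_j\frac{\mathrm{He}_j}{\sqrt{j!}},\qquad\sum_{j\ge k}|a_j|\le c_k .
$$
If $r=o(n^{1-1/k})$, then for every residual-based test the rejection probabilities under $G$ and under $\Phi$ differ by $o(1)$.

The thresholds are $n^{2/3}$ for skewness and $n^{3/4}$ for kurtosis. The entropy bound of Bubeck and Ganguly (2018) for projections of product measures gives a conclusion of this type for $r$ up to about $\sqrt n$.

For even $k$ and small $a>0$, the function $1+a\,\mathrm{He}_k$ is an admissible density. Hence, if $r\to\infty$, $r\le n^{1-c}$ and $\beta^T\Sigma\beta$ is bounded, there is a fixed error distribution that no residual-based test detects and that the bootstrap test detects with probability tending to one.

The reason is that $\hat\varepsilon_j$ has correlation only $\sqrt{M_{jj}}$ with $\varepsilon_j$. A residual statistic for the $k$th cumulant loses this factor $k$ times. The marginal process loses it once, because its nonlinear part is evaluated at $Y_j$, which contains all of $\varepsilon_j$.

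## Appendix A. Proofs

**Proof of Lemma 1.** In this proof only, expectations are not conditional on $r$. Since
$$
|Mw|^2=\sum_jM_{jj}|w_j|^2-\sum_{i\ne j}H_{ij}\overline{w_i}w_j,
$$
it suffices to show that $\mathbb E[I_{\{r=r_0\}}H_{12}\overline{w_1}w_2]\ge0$ for each $r_0$. Condition on observations $3,\dots,n$, and let $V$ be the span of $X_3,\dots,X_n$.

If $H_{12}\ne0$, then $H_{11}<1$ and $H_{22}<1$, so deleting either of the first two rows does not lower the rank of $\mathbf X$. On this event,
$$
I_{\{r=r_0\}}=\iota(X_1)\iota(X_2),\qquad\iota(x)=I_{\{\dim(V+\mathbb Rx)=n-r_0\}}.
$$
We may therefore absorb the indicator into $w$.

For $\lambda>0$, put $z_j=(\lambda I+\sum_{l\ge3}X_lX_l^T)^{-1/2}X_j$ for $j=1,2$, and let $H^\lambda=\mathbf X(\lambda I+\mathbf X^T\mathbf X)^{-1}\mathbf X^T$. By the Woodbury formula, the upper left $2\times2$ block of $H^\lambda$ is $I-(I+Q)^{-1}$, where $Q$ is the Gram matrix of $z_1,z_2$. Thus
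$$
H_{12}^\lambda=\frac{z_1^Tz_2}{(1+|z_1|^2)(1+|z_2|^2)-(z_1^Tz_2)^2}=\sum_{l\ge0}\frac{(z_1^Tz_2)^{2l+1}}{(1+|z_1|^2)^{l+1}(1+|z_2|^2)^{l+1}}.
$$
All terms have the same sign and $|H_{12}^\lambda|\le1$, so the series may be integrated termwise. The pairs $(z_1,w_1)$ and $(z_2,w_2)$ are conditionally i.i.d. Hence, conditionally,
$$
\mathbb E[H_{12}^\lambda\overline{w_1}w_2]=\sum_{l\ge0}\bigg|\mathbb E\Big[\frac{w_1\,z_1^{\otimes(2l+1)}}{(1+|z_1|^2)^{l+1}}\Big]\bigg|^2\ge0.
$$
As $\lambda\to0$, we have $H^\lambda\to H$, and dominated convergence finishes the proof. ∎

The next lemma holds under the null hypothesis and under alternatives.

**Lemma 10.** Let $|g|\le1$, and let $u$ be real and square-integrable with $\operatorname{Var}(u(Y)|X)\le v^2$. Put $g^\circ=\mathbb E[g(\mathbf Y)|\mathbf X]$, $u^\circ=\mathbb E[u(\mathbf Y)|\mathbf X]$ and $Q=g(\mathbf Y)^TMu(\mathbf Y)$. Then
$$
\mathbb E[Q|\mathbf X]=g^{\circ T}Mu^\circ+\sum_jM_{jj}\operatorname{Cov}(g(Y_j),u(Y_j)|X_j),
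$$
$$
\mathbb E\big[|Q-\mathbb E[Q|\mathbf X]|^2\big]^{1/2}\le3v\sqrt r+\mathbb E\big[|Mu^\circ|^2\big]^{1/2}.
$$

*Proof.* With $\tilde g=g(\mathbf Y)-g^\circ$ and $\tilde u=u(\mathbf Y)-u^\circ$,
$$
Q=g^{\circ T}Mu^\circ+g^{\circ T}M\tilde u+\tilde g^TMu^\circ+\tilde g^TM\tilde u .
$$
The pairs $(\tilde g_j,\tilde u_j)$ are independent and centered given $\mathbf X$, which yields the mean. The second term has second moment at most $v^2\mathbb E[|Mg^\circ|^2]\le v^2r$, by Lemma 1. The third has second moment at most $\mathbb E[|Mu^\circ|^2]$.

The last term is the sum of the variables $M_{jj}\tilde g_j\tilde u_j$ and $M_{ij}(\tilde g_i\tilde u_j+\tilde g_j\tilde u_i)$, $i<j$. Given $\mathbf X$, these are uncorrelated, with variances at most $4v^2M_{jj}^2$ and $4v^2M_{ij}^2$. The conditional variance of their sum is thus at most $4v^2r$. Minkowski's inequality gives the claim. ∎

**Proof of Theorem 2.** Under $H_0$ we have $Mu^\circ=M\eta=0$. By Lemma 10 and Assumption M1(i), the two terms of $W_{n,\gamma}(t)$ have the same conditional mean. After centering, the first has norm at most $3v$ in $L^2(\mathbb P\otimes\Phi)$. The second has norm at most $v$, because $\sum_jM_{jj}^2\le r$. This proves the moment bound. The level follows from $T_n\le\|W_{n,\gamma}\|$ and Markov's inequality. ∎

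**Proof of Theorem 3.** Given $(\mathbf X,H\mathbf Y,\hat\sigma)$, the vector $\hat\varepsilon$ is uniform on the sphere of radius $\hat\sigma\sqrt r$ in the range of $M$. So $\mathbf Y$ and its $m$ bootstrap copies are conditionally i.i.d., and $\tilde p$ is a valid rank $p$-value. ∎

**Proof of Theorem 4.** Define
$$
A(t)=\frac1r\sum_je^{itY_j}\hat\varepsilon_j,\qquad B(t)=\frac1r\sum_jM_{jj}e^{itY_j},\qquad\psi(t)=\frac1r\sum_jM_{jj}e^{it\eta_j}.
$$
Under (3), the conditional means of $A$ and $B$ are $-i\varphi'\psi$ and $\varphi\psi$. Let $\tilde A$ and $\tilde B$ be the deviations from these means. Lemma 10 and conditional independence give, for every $t$,
$$
\mathbb E[|\tilde A(t)|^2]\le9\sigma^2/r,\qquad\mathbb E[|\tilde B(t)|^2]\le1/r.
\tag{5}
$$
If $c$ attains the minimum defining $\tau_n$, then $|\psi(t)|\ge\operatorname{Re}(e^{-itc}\psi(t))\ge1-t^2\tau_n^2/2$. Therefore
$$
|\psi(t)|\ge1/2\qquad\text{if }\tau_n\le\tau\text{ and }|t|\le1/\tau.
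\tag{6}
$$
Now
$$
W_{n,\gamma}=\sqrt r\,(\varphi_\gamma A+i\varphi_\gamma'B)=i\sqrt r\,\psi\,(\varphi_\gamma'\varphi-\varphi_\gamma\varphi')+\sqrt r\,(\varphi_\gamma\tilde A+i\varphi_\gamma'\tilde B).
$$
Put $R_n=\sqrt r(\|\tilde A\|+v\|\tilde B\|)$, so that $\mathbb E[R_n^2]\le(3\sigma+v)^2$. Since $|\varphi_\gamma'|\le v$, on the event $\tau_n\le\tau$ we have
$$
\|W_{n,\gamma}\|\ge\tfrac12\sqrt r\,d_\tau(G,G_\gamma)-R_n\qquad\text{for all }\gamma.
\tag{7}
$$
Acceptance on this event implies $\frac12\sqrt r\Delta_\tau\le4v/\sqrt\alpha+R_n$. Markov's inequality for the square of the right-hand side gives the stated bound.

The variances of the $G_\gamma$ are bounded, so $\varphi_\gamma(t)$ and $\varphi_\gamma'(t)$ are bounded and weakly continuous in $G_\gamma$. Hence $d_\tau(G,\cdot)$ is continuous, and it attains its infimum on a compact family.

If $d_\tau(G,G_\gamma)=0$, then $(\varphi/\varphi_\gamma)'=0$ near zero, so $\varphi=\varphi_\gamma$ there. Thus $G$ has all moments, and they agree with those of $G_\gamma$. A distribution with a finite moment generating function near zero is determined by its moments, so $G=G_\gamma$. Consistency follows by letting first $r$ and then $\tau$ tend to infinity. ∎

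**Proof of Corollary 5.** The family is weakly compact and has bounded variances. At the member $G$, the norm of the process is at most $R_n$. By (7), $d_\tau(G,\hat G_n)\le4R_n/\sqrt r$ on the event $\tau_n\le\tau$. The continuous function $d_\tau(G,\cdot)$ vanishes only at $G$, so it is bounded away from zero outside every open neighborhood of $G$. Let first $r$ and then $\tau$ tend to infinity. ∎

**Proof of Theorem 6.** By scale invariance, assume $\sigma=1$. Below, $c$ and $C$ are positive absolute constants. Let $\omega$ be the Lebesgue density of $e^{-t^2}\Phi(dt)$, and let $E=\{|\hat\sigma^2-1|\le1/2\}$. We have $\mathbb E[\hat\sigma^2|\mathbf X]=1$ and
$$
\operatorname{Var}(\hat\sigma^2|\mathbf X)=\frac1{r^2}\Big((\kappa-1)\sum_jM_{jj}^2+2\sum_{i\ne j}M_{ij}^2\Big)\le\frac{2\kappa}r.
$$
In particular, $\mathbb P(E^c)\le8\kappa/r$.

*The observed statistic.* The substitution $t=\hat\sigma s$ gives
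$$
S_n^2=\frac r{\hat\sigma}\int|A(s)-i\hat\sigma^2sB(s)|^2\,\omega(\hat\sigma s)\,ds,
$$
where
$$
A-i\hat\sigma^2sB=-i\psi(\varphi'+s\varphi)+\tilde A-is\tilde B-i(\hat\sigma^2-1)sB.
$$
Restrict the integral to $|s|\le1/\tau\le1$ and use (5), (6) and $|B|\le1$. On $E\cap\{\tau_n\le\tau\}$, this yields
$$
S_n\ge c\big(\tfrac12\sqrt rD_\tau-R_n'\big),\qquad\text{where }\mathbb E[R_n'^2]\le C\kappa.
\tag{8}
$$

*The bootstrap statistic.* Fix the data and $t$, and write $\mathbb E^*$ for the bootstrap expectation. Put $\mu=H\mathbf Y/\hat\sigma$ and $N(t)=|Me^{it\mathbf Y/\hat\sigma}|$. For $x$ in the range of $M$, define
$$
F(x)=\sum_je_j(x)(x_j-itM_{jj}),\qquad e_j(x)=e^{it(\mu_j+x_j)}.
$$
With $V=MZ$ and $U=\sqrt rV/|V|$, we have $S_n^{*2}=r^{-1}\int|F(U)|^2\omega(t)\,dt$.

The gradient of $F$ within the range of $M$ is $M$ applied to the vector with entries $e_j(x)(1+itx_j+t^2M_{jj})$. Since $|\mu-\mathbf Y/\hat\sigma|=\sqrt r$, we have $|Me(x)|\le N(t)+|t|(\sqrt r+|x|)$. Consequently,
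$$
|\nabla F(x)|\le N(t)+2(1+t^2)(\sqrt r+|x|).
\tag{9}
$$
Stein's lemma gives $\mathbb E^*[F(V)]=0$. The Gaussian Poincaré inequality therefore gives $\mathbb E^*[|F(V)|^2]\le\mathbb E^*[|\nabla F(V)|^2]$. Moreover, $|U-V|=\big||V|-\sqrt r\big|$ has fourth moment at most $C$. Applying (9) also along the segment from $V$ to $U$, we obtain
$$
\mathbb E^*[|F(U)|^2]\le C\big(N(t)^2+(1+t^2)^2r\big).
$$
On $E$, the substitution $t=\hat\sigma s$ shows that
$$
\int N(t)^2\omega(t)\,dt\le2\int|Me^{is\mathbf Y}|^2\,\omega(s/\sqrt2)\,ds.
$$
By Lemma 1, the right-hand side has expectation at most $Cr$. Hence
$$
\mathbb E[S_n^{*2}I_E]\le C.
\tag{10}
$$

*Conclusion.* Put $x_0=c\sqrt rD_\tau/4$. By (8) and $D_\tau^2\le8$, the event $E\cap\{S_n\ge x_0\}$ fails with probability at most $\mathbb P(\tau_n>\tau)+C\kappa/(rD_\tau^2)$.

If $\tilde p>\alpha$, then at least $\max\{1,\alpha(m+1)-1\}\ge\alpha m/2$ bootstrap statistics are as large as $S_n$. By (10) and Markov's inequality, the probability that $E$ holds and that this many are at least $x_0$ is at most $2C/(\alpha x_0^2)$. This proves the bound.

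Finally, $D_\tau=0$ implies $\varphi(t)=e^{-t^2/2}$ near zero, and then $G=\Phi$ as in the proof of Theorem 4. ∎

**Proof of Theorem 7.** Let $P_\eta$ be the true conditional distribution. Let $W_*$ be the process of Example 2 built from $f_*$, and put $d_\gamma=f_*'/f_*-f_\gamma'/f_\gamma$. Then
$$
W_{n,\gamma}(t)-W_*(t)=r^{-1/2}(e^{it\mathbf Y})^TMd_\gamma(\mathbf Y),
\tag{11}
$$
and $\|W_*\|=O_{\mathbb P}(1)$ by Theorem 2.

The function $d_\gamma$ is affine in $\gamma$, with $q+1$ coefficient functions in $L^2(P_a+P_b)$. Also $P_\eta\le C(P_a+P_b)$ for $\eta\in[a,b]$. So $\operatorname{Var}_\eta(d_\gamma)$ is continuous in $(\eta,\gamma)$. It is positive because $d_\gamma$ is continuous and not constant. By compactness, it is bounded below by some $c_0>0$.

The functions $\int e^{ity}\theta(t)\Phi(dt)$ with $\theta\in L^2(\Phi)$ are bounded. They are dense in $L^2(P_a+P_b)$, by the uniqueness theorem for Fourier transforms, and their real parts have the same form. Fix $\epsilon>0$. Approximate each coefficient function of $d_\gamma$ by a real function of this form, to within $\epsilon$ in every $L^2(P_\eta)$. This gives
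$$
\tilde d_\gamma(y)=\int e^{ity}\theta_\gamma(t)\Phi(dt),\qquad\sup_\gamma\|\theta_\gamma\|\le C_\epsilon.
$$
For small $\epsilon$, we have $\operatorname{Var}_\eta(\tilde d_\gamma)\ge c_0/2$ for all $\eta$ and $\gamma$.

Lemma 1, applied to each approximation error, gives
$$
\mathbb E\Big[\sup_\gamma|M(d_\gamma-\tilde d_\gamma)(\mathbf Y)|^2\Big]\le C\epsilon^2r,
$$
with $C$ independent of $\epsilon$. Lemmas 10 and 1, applied to the finitely many pairs of bounded coefficient functions of $\tilde d_\gamma$, give uniformly in $\gamma$
$$
|M\tilde d_\gamma(\mathbf Y)|^2\ge\sum_jM_{jj}\operatorname{Var}_{\eta_j}(\tilde d_\gamma)-O_{\mathbb P}(\sqrt r)\ge\frac{c_0r}2-O_{\mathbb P}(\sqrt r).
$$
With probability at least $1-C'\epsilon^2-o(1)$, we therefore have $|M\tilde d_\gamma(\mathbf Y)|\ge\sqrt{c_0r}/2$ and $|M(d_\gamma-\tilde d_\gamma)(\mathbf Y)|\le\sqrt{c_0r}/4$ for all $\gamma$. On this event, (11) and the Cauchy–Schwarz inequality yield
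$$
\frac{c_0r}8\le\tilde d_\gamma(\mathbf Y)^TMd_\gamma(\mathbf Y)=\sqrt r\int\theta_\gamma\,(W_{n,\gamma}-W_*)\,d\Phi\le C_\epsilon\sqrt r\,\|W_{n,\gamma}-W_*\|.
$$
Thus $T_n\ge c_0\sqrt r/(8C_\epsilon)-\|W_*\|$ on this event. Let $r\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 8.** (i) Let $P$ be the distribution of $(H\mathbf Y,M\mathbf Y)$ under $G$. Let $Q$ have the same first marginal and an independent second component with distribution $N(0,M)$. Under standard normal errors, $H\mathbf Y$ is complete and sufficient for $\beta$. So the conditional rejection probability given $H\mathbf Y$ equals $\alpha$ almost everywhere, and the test rejects with probability $\alpha$ under $Q$.

Put $\ell=dG/d\Phi$. Under $G$, the variables $(\ell'/\ell)(\varepsilon_j)$ are i.i.d. with mean zero and variance $J-1$. The logarithmic Sobolev inequality (Gross, 1975) bounds the relative entropy with respect to a standard Gaussian measure by half the relative Fisher information. Applied to the conditional distribution of $M\varepsilon$ given $H\varepsilon$, it gives
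$$
\mathrm{KL}(P\|Q)\le\tfrac12\mathbb E\big[|M(\ell'/\ell)(\varepsilon)|^2\big]=\tfrac12r(J-1).
$$
The first bound follows from Pinsker's inequality. The second follows from data processing: a test with power $\pi$ satisfies $\pi\log(1/\alpha)-\log2\le\mathrm{KL}(P\|Q)$.

(ii) Condition on the design. Let $n_l$ be the number of covariates equal to the $l$th basis vector, so that $r=\sum_l(n_l-1)_+$. Compare two mixtures. In the first, the $\beta_l$ are i.i.d. $G$ and the errors are standard normal. In the second, the $\beta_l$ are standard normal and the errors have distribution $G$.

The groups are independent in both mixtures, and a group of size one has the same distribution in both. A group of size $n_l\ge2$ is a function of $n_l+1\le3(n_l-1)$ independent variables. For each of these, the squared Hellinger distance between the two models is
$$
\int(\sqrt\ell-1)^2d\Phi\le\mathrm{KL}(G\|\Phi)\le(J-1)/2.
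$$
By subadditivity and data processing, the squared Hellinger distance between the mixtures is at most $3r(J-1)/2$. Its square root bounds the total variation distance. The first mixture consists of null distributions, which proves the claim. ∎

**Proof of Theorem 9.** Here $M$ is a uniformly distributed projection of rank $r$. Let $Z\sim N(0,I_n)$ be independent of $\mathbf X$. Given $\mathbf X$, the likelihood ratio of the residual vector is
$$
L=\mathbb E\Big[\prod_j\ell(Z_j)\,\Big|\,M,MZ\Big].
$$
Since $\mathbb E[L]=1$, it suffices to show that $\limsup\mathbb E[L^2]\le1$.

*An exact formula.* The Bargmann transform maps a function $f\in L^2(\Phi^{\otimes n})$ to
$$
\hat f(z)=\mathbb E[f(Z)e^{z^TZ-z^Tz/2}],\qquad z\in\mathbb C^n.
$$
It sends products of Hermite polynomials to monomials. It satisfies $\mathbb E[f(Z)^2]=\mathbb E[|\hat f(\zeta)|^2]$, where $\zeta=(Z'+iZ'')/\sqrt2$ for independent standard normal vectors $Z',Z''$ (Bargmann, 1961). For fixed $M$, the transform of $L$ is $\prod_j\hat\ell((Mz)_j)$, with $\hat\ell(z)=1+\sum_{j\ge k}a_jz^j/\sqrt{j!}$. Hence
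$$
\mathbb E[L^2]=\mathbb E\Big[\prod_j|\hat\ell((M\zeta)_j)|^2\Big].
$$

Let $\Xi=(Z',Z'')$ and $\Omega=\Xi^T\Xi$. Let $\Lambda$ be independent of $\Xi$ and distributed as the upper left $2\times2$ block of $M$. We claim that $M\Xi$ and $\Xi\Lambda^{1/2}$ have the same distribution.

Both distributions are invariant under left multiplication by orthogonal matrices, so it suffices to compare the Gram matrices. By the polar decomposition of $\Xi$, the first Gram matrix is distributed as $\Omega^{1/2}\Lambda\Omega^{1/2}$. The second is $\Lambda^{1/2}\Omega\Lambda^{1/2}$. These two matrices have the same eigenvalues, and their distributions are invariant under orthogonal conjugation. This proves the claim.

Given $\Lambda$, the rows of $\Xi\Lambda^{1/2}$ are i.i.d. Therefore
$$
\mathbb E[L^2]=\mathbb E[\mathfrak m(\Lambda)^n],\qquad\mathfrak m(\Lambda)=\mathbb E\big[|\hat\ell(z)|^2\,\big|\,\Lambda\big],
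\tag{12}
$$
where $(\operatorname{Re}z,\operatorname{Im}z)\sim N(0,\Lambda/2)$ given $\Lambda$.

*Bounding $\mathfrak m$.* Let $1\ge\lambda_1\ge\lambda_2\ge0$ be the eigenvalues of $\Lambda$. Put $s=(\lambda_1-\lambda_2)/2$ and $\delta=\sum_j|a_j|$, and take $c_k\le1$. Given $\Lambda$, the odd moments of $z$ vanish, and
$$
|\mathbb E[z^{2l}]|=(2l-1)!!\,s^l\le\sqrt{(2l)!}\,s^l,\qquad\mathbb E[|z|^{2j}]\le j!\,\lambda_1^j.
$$
Since $k\ge3$, it follows that $|\mathbb E[\hat\ell(z)-1]|\le\delta s^2$. Minkowski's inequality gives $\mathbb E[|\hat\ell(z)-1|^2]\le\delta^2\lambda_1^k$.

Let $\rho=r/n$, and let $D\le1$ be the operator norm of $\Lambda-\rho I$. Then $s\le D$ and $\lambda_1^k\le2^{k-1}(\rho^k+D^2)$. Hence
$$
\mathfrak m(\Lambda)^n\le(1+2\delta s^2+\delta^2\lambda_1^k)^n\le\exp\big(2^kn\rho^k+2^k\delta\,nD^2\big).
\tag{13}
$$

*Conclusion.* For a fixed unit vector $x$, the variable $x^T\Lambda x$ is distributed as the sum of $r$ squared coordinates of a uniform point on the unit sphere of $\mathbb R^n$. It has mean $\rho$ and variance at most $2\rho/n$. As a 2-Lipschitz function on the sphere, it deviates from its mean by more than $y$ with probability at most $2e^{-c'ny^2}$, for an absolute constant $c'$ (Ledoux, 2001).

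The three choices $x=e_1$, $e_2$, $(e_1+e_2)/\sqrt2$ determine $\Lambda$ linearly. So there are absolute constants $c,C$ with
$$
\mathbb E[nD^2]\le C\rho,\qquad\mathbb E[e^{cnD^2}]\le2.
$$
Take $c_k=\min\{1,2^{-k-1}c\}$. The variables $\exp(2^k\delta nD^2)$ are then bounded in $L^2$. They tend to one in probability because $\rho\to0$, so their expectations tend to one. Finally, $n\rho^k\to0$ by assumption. Now (12) and (13) give $\limsup\mathbb E[L^2]\le1$. ∎
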